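# A Short Convergence Proof for SPARTA and FedAvg by Translating the Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse parameter averaging (SPARTA) and Federated Averaging (FedAvg) satisfy the same convergence bound on smooth, strongly convex objectives when given the same communication budget. Existing proofs treat the mean model as a perturbed run of SGD and estimate the resulting error terms separately. We give a proof in which these estimates are unnecessary. We translate all local models by one common vector and apply the definition of strong convexity along that translation. The proof is self-contained and uses smoothness only at the minimizer. It recovers the full theorem, removes its coordinate-wise gradient assumption, and covers independently resampled masks as well as cyclic ones.

## 1. Introduction

Distributed training saves bandwidth by letting model replicas disagree for a while. FedAvg (McMahan et al., 2017) reconciles all parameters once in $H$ steps, whereas SPARTA (Beton et al., 2025; Anonymous) reconciles a fraction $p$ of them after every step. The main theorem of the SPARTA manuscript (Anonymous, Theorem A.1) gives both methods the same rate when $p=1/H$.

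The original proof bounds the drift between replicas for each method and then invokes the analysis of Stich (2019). That analysis has to deal with a mismatch: progress is measured at the mean model, but gradients are computed at the local models.

We avoid the mismatch by comparing each local model with its own point near the minimizer. These points form a translated copy of the ensemble. Every local gradient is then paired with the same vector, so averaging produces exactly the gradient that moves the mean. The only cost is the loss of the translated copy, which is controlled by its distance from the minimizer.

Section 3 describes the algorithms and assumptions. Section 4 proves the theorem and compares the proof with earlier ones. Appendix A checks our statement against the original.

## 2. Background

For models $\theta_1,\dots,\theta_K\in\mathbb R^D$, write $\bar\theta=\frac1K\sum_k\theta_k$ for their mean and $V=\frac1K\sum_k\|\theta_k-\bar\theta\|^2$ for their drift. Expanding the square gives, for any $z$,

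$$\frac1K\sum_{k=1}^K\|\theta_k-z\|^2=V+\|\bar\theta-z\|^2. \tag{1}$$

Stich (2019) analyzes FedAvg by tracking $\bar\theta$ and $V$, following the perturbed iterate method of Mania et al. (2017). Concise variants appear in (Stich and Karimireddy, 2019; Karimireddy et al., 2020) and in the expository proof of Wang et al. (2021, Section 6.1). Lee et al. (2022) study cyclic partial averaging. For random masks, Ajanthan et al. (2026) use the fact that averaging contracts the expected drift by $1-p$, and Maziane et al. (2026) prove non-convex rates.

We keep several ideas from the earlier analyses, and reprove what we need. We track the mean and measure drift from the last synchronized values, as in (Stich, 2019; Anonymous). We telescope with polynomial weights (Lacoste-Julien et al., 2012; Stich et al., 2018), and bound the initial distance as in (Rakhlin et al., 2012).

The closest precedent we know for our main step concerns a single worker. Testing convexity at a point displaced by a gradient step is the classical device behind co-coercivity (Nesterov, 2004, Theorem 2.1.5). Goujaud et al. (2022, proof of Theorem 2.1) obtain the case $K=1$, $\mu=0$, $\eta=1/L$ of our Lemma 4.2, also from an upper bound at the minimizer alone. Our contribution is to displace each worker's comparison point by its own deviation from the mean as well.

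## 3. SPARTA and FedAvg

### 3.1. The Algorithms

All workers start from a fixed $\theta^{(0)}$. At step $t\ge0$, worker $k$ computes a stochastic gradient $g_k^{(t)}$ and moves to $\theta_k^{(t)}-\eta_tg_k^{(t)}$. The coordinates in a shared mask $\mathcal P^{(t)}$ are then replaced by their averages over workers, which gives $\theta_k^{(t+1)}$. Masks are independent of the data samples and follow one of two schedules.

**Periodic Masks.** Any $H$ consecutive masks together contain every coordinate. This includes FedAvg, and SPARTA when it cycles through a random ordering of the coordinates.

**Independent Masks.** The masks are independent across steps, and each contains any given coordinate with probability $p=1/H$. This includes SPARTA with a fresh uniform subset of size $pD$, and with Bernoulli sampling.

### 3.2. Assumptions

The objective $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge1$. The algorithms commute with shifts of the origin, so we take the minimizer to be $0$ and $f^\star=0$. We use only the inequalities

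$$f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2\;\le\;f(y)\;\le\;\frac L2\|y\|^2. \tag{2}$$

The left one defines strong convexity, and the right one is smoothness at the minimizer.

Given the past, the gradients $g_1^{(t)},\dots,g_K^{(t)}$ are independent with means $\nabla f(\theta_k^{(t)})$. They satisfy

$$\mathbb E\|g_k^{(t)}-\nabla f(\theta_k^{(t)})\|^2\le\sigma^2,\qquad \mathbb E\|g_k^{(t)}\|^2\le G^2. \tag{3}$$

## 4. Results

### 4.1. Convergence of SPARTA and FedAvg

Set $c=2$ for periodic masks and $c=6$ for independent masks.

**Theorem 4.1 (Common convergence rate).** *In the setting of Section 3, let $\eta_t=\frac4{\mu(a+t)}$ with $a\ge\max\{4\kappa,H\}$. For $T\ge1$ define*

$$S_T=\sum_{t=0}^{T-1}(a+t)^2,\qquad \hat\theta_T=\frac1{KS_T}\sum_{k=1}^K\sum_{t=0}^{T-1}(a+t)^2\,\theta_k^{(t)}.$$

*Then*

$$\mathbb Ef(\hat\theta_T)-f^\star\le\frac{8\sigma^2}{\mu KT}+\frac{32c^2\kappa H^2G^2}{\mu T^2}+\frac{a^3G^2}{2\mu T^3}. \tag{4}$$

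*Proof.* We combine Lemmas 4.2 and 4.3, proved below. Fix $t$, and put $s=a+t$, $r_t=\mathbb E\|\bar\theta^{(t)}\|^2$ and

$$u=\bar\theta^{(t)}-\frac{\eta_t}K\sum_k\nabla f(\theta_k^{(t)}).$$

Averaging coordinates preserves the mean model. Hence $u-\bar\theta^{(t+1)}$ is $\eta_t$ times the average of $K$ gradient errors, which are independent and centered given the past. Therefore

$$\mathbb E\|u\|^2\ge r_{t+1}-\eta_t^2\sigma^2/K. \tag{5}$$

Since $s\ge4\kappa\ge4$, we have $\eta_t\le1/L$ and $(s+1)^3\le s^2(s+4)\le2s^3$. Applying the two lemmas and then (5) gives

$$\begin{aligned}
\frac{s^2}K\sum_k\mathbb Ef(\theta_k^{(t)})
&\le\frac\mu8\Big(s^3r_t-s^2(s+4)\,\mathbb E\|u\|^2\Big)+\frac{8c^2\kappa H^2G^2}\mu\\
&\le\frac\mu8\Big(s^3r_t-(s+1)^3r_{t+1}\Big)+\frac{4s\sigma^2}{\mu K}+\frac{8c^2\kappa H^2G^2}\mu .
\end{aligned}$$

The bracket telescopes over $t<T$. Writing $A=\sum_{t<T}(a+t)$, we obtain by convexity

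$$S_T\,\mathbb Ef(\hat\theta_T)\le\frac{\mu a^3}8\|\theta^{(0)}\|^2+\frac{4A\sigma^2}{\mu K}+\frac{8c^2\kappa H^2G^2T}\mu. \tag{6}$$

Strong convexity gives $\mu\|\theta^{(0)}\|^2\le\langle\nabla f(\theta^{(0)}),\theta^{(0)}\rangle\le G\|\theta^{(0)}\|$, so $\|\theta^{(0)}\|\le G/\mu$. Cauchy–Schwarz and $A\ge T^2/2$ give $S_T\ge A^2/T\ge AT/2\ge T^3/4$. Dividing (6) by $S_T$ proves (4). □

The first lemma is the translation step. It is deterministic and holds for any ensemble.

**Lemma 4.2 (Progress by translation).** *Let $\theta_1,\dots,\theta_K$ have mean $\bar\theta$ and drift $V$. Put $h=\frac1K\sum_k\nabla f(\theta_k)$ and $u=\bar\theta-\eta h$, where $0<\eta\le1/L$. Then*

$$\frac1K\sum_kf(\theta_k)\le\frac{\|\bar\theta\|^2-(1+\mu\eta)\|u\|^2}{2\eta}+\frac L2V. \tag{7}$$

*Proof.* Take $x=\theta_k$ and $y=\theta_k-u$ in (2), and average over $k$. By (1), the result is

$$\frac1K\sum_kf(\theta_k)-\langle h,u\rangle+\frac\mu2\|u\|^2\le\frac L2\Big(V+\eta^2\|h\|^2\Big).$$

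This gives (7), because $L\eta^2\le\eta$ and $\langle h,u\rangle+\frac\eta2\|h\|^2=\frac1{2\eta}\big(\|\bar\theta\|^2-\|u\|^2\big)$. □

The communication schedule enters only in the second lemma, which treats both algorithms together.

**Lemma 4.3 (Drift bound).** *Under the hypotheses of Theorem 4.1, the drift at step $t$ satisfies $\mathbb EV_t\le(cH\eta_tG)^2$.*

*Proof.* Let $z$ record each coordinate's most recent averaged value, or its initial value if it has never been averaged. Let $Q_n$ project onto the coordinates missed by all of $\mathcal P^{(t-n)},\dots,\mathcal P^{(t-1)}$. Each coordinate differs from its entry in $z$ by the local steps taken since then, so

$$\theta_k^{(t)}-z=-\sum_{n=1}^t\eta_{t-n}\,Q_ng_k^{(t-n)}. \tag{8}$$

We have $\mathbb E\|Q_ng_k^{(t-n)}\|^2\le q_n^2G^2$ with the following choices.

- For periodic masks, take $q_n=1$ if $n<H$ and $q_n=0$ otherwise.
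- For independent masks, take $q_n=(1-p/2)^n$. Indeed, $Q_n$ is independent of $g_k^{(t-n)}$ and keeps each coordinate with probability $(1-p)^n\le q_n^2$.

Since $a\ge H$, we also have $\eta_{t-n}\le(1+n/H)\eta_t$. The triangle inequality in $L^2$, applied to (8), yields

$$\Big(\mathbb E\|\theta_k^{(t)}-z\|^2\Big)^{1/2}\le\eta_tG\sum_{n\ge1}\Big(1+\frac nH\Big)q_n.$$

The sum is at most $2H$ for periodic masks, and at most $\frac2p+\frac4{Hp^2}=6H$ for independent masks. Finally, $V_t\le\frac1K\sum_k\|\theta_k^{(t)}-z\|^2$ by (1). □

### 4.2. Comparison with Earlier Proofs

The usual proof expands the squared distance from the next mean model to the minimizer. This leaves two unwanted terms, the squared gradient and the mismatch between local and mean models:

$$\eta^2\|h\|^2\qquad\text{and}\qquad\frac{2\eta}K\sum_k\langle\nabla f(\theta_k),\theta_k-\bar\theta\rangle.$$

Stich (2019) and Stich and Karimireddy (2019) split the mismatch by Young's inequality. They then apply the auxiliary bound $\|\nabla f\|^2\le2L(f-f^\star)$ to both terms, and absorb the results into the function gap. The three-point arguments (Karimireddy et al., 2020; Wang et al., 2021) instead handle the mismatch by smoothness between a local model and a shared one. They follow this with a separate estimate for the terms coming from the step itself.

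Lemma 4.2 replaces these steps with the substitution $y=\theta_k-u$. The mismatch never appears, and the squared gradient completes a square. We need no Young's inequality, gradient-norm lemma, three-point inequality or absorption into the function gap. The lemma also bounds the losses of the local models, which are the points averaged in $\hat\theta_T$, so $f(\bar\theta^{(t)})$ is never estimated.

The rest of the proof is shorter than the original as well. Identity (8) replaces its two drift lemmas, and a direct telescoping sum replaces the recurrence lemma that Stich (2019, Lemma 3.4) imports.

## 5. Conclusion

We proved the common convergence rate of SPARTA and FedAvg from one substitution in the definition of strong convexity, one drift estimate and one telescoping sum. Translating the ensemble handles the gradient step and the disagreement between workers at the same time.

Like the original theorem, the result concerns SGD with synchronous averaging. It remains to be seen whether the same translation simplifies the analysis of delayed averaging or of workers with different objectives.

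## References

T. Ajanthan, S. Ramasinghe, G. Avraham, et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

Anonymous. SPARTA: Sparse parameter averaging for reduced-bandwidth training. Manuscript submitted to ICML.

M. Beton, S. Howes, A. Cheema, and M. Baioumy. Improving the efficiency of distributed training using sparse parameter averaging. *ICLR Workshops*, 2025.

B. Goujaud, A. Taylor, and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

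S. Lee, A. K. Sahu, C. He, and S. Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4):2202–2229, 2017.

Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

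S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019. arXiv:1805.09767.

S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

J. Wang, Z. Charles, Z. Xu, G. Joshi, H. B. McMahan, et al. A field guide to federated optimization. arXiv:2107.06917, 2021.

## A. Recovering the Original Statement

### A.1. Hypotheses

Theorem A.1 of the SPARTA manuscript uses the same step sizes and averaged iterate as Theorem 4.1, with the stronger condition $a>\max\{16\kappa,H\}$. It inherits independent, unbiased sampling from Stich (2019).

Its two moment conditions are printed without squares on the norms. We read them with squares, as in its own drift lemmas and in Stich's theorem. Summing its bound $G^2/D$ over the coordinates then gives the second condition in (3).

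Its statement refers to uniformly random masks, while its proof treats a single shuffled cycle. Section 3.1 covers both readings.

### A.2. The Rate

The original conclusion is

$$\mathbb Ef(\hat\theta_T)-f^\star=O\Big(\frac1{\mu KT}+\frac{\kappa+H}{\mu KT^2}\Big)\sigma^2+O\Big(\frac{\kappa H^2}{\mu T^2}+\frac{\kappa^3H^3}{\mu T^3}\Big)G^2.$$

Bound (4) implies this with absolute constants whenever $a=O(\kappa H)$, and does so without the second $\sigma^2$ term. This range includes shifts of order $\max\{16\kappa,H\}$, the choice under which Stich (2019, Corollary 2.3) states his rate.

For larger $a$, bound (4) still holds, and only the constant in the last term changes, by the factor $(a/(\kappa H))^3$. Some dependence on $a$ is unavoidable. Take $f(x)=x^2/2$ with exact gradients, so that $\sigma=0$, and let $\theta^{(0)}=H=G=1$. For every fixed $T$, the error tends to $1/2$ as $a\to\infty$.
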